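\documentclass[11pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Dt}{{\delta t}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}

\title[A short convergence proof for friction-adaptive descent]{Friction-adaptive descent: a short proof of exponential convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Friction-adaptive descent (FAD) is a damped Hamiltonian dynamics for minimization in which the friction is adjusted by an auxiliary variable. Karoni, Leimkuhler and Stoltz proved its exponential convergence by perturbing the energy into a strict Lyapunov function. We give a shorter proof which works with the energy itself: one integration of the virial identity shows that the energy is halved in a fixed time. There is no small parameter to tune, and the rate obtained is explicit and independent of the initial condition.

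The same argument, with a sum in place of the integral, proves the convergence of the splitting scheme analyzed by these authors. It needs neither remainder estimates nor a bootstrap on the size of the iterates. The admissible stepsizes are explicit, and depend only on the linear friction and on the smoothness constant of the objective function.
\end{abstract}

\maketitle

\section{Introduction}

We consider the long time behavior of dynamical systems whose purpose is to locate a minimizer $x^*$ of a function $f:\R^d\to\R$. The prototype is Polyak's heavy ball~\cite{Polyak},
\[
\dot x = p, \qquad \dot p = -\nabla f(x)-\gamma p,
\]
with a constant friction $\gamma>0$. Friction-adaptive descent (FAD), introduced by Karoni, Leimkuhler and Stoltz~\cite{KLS}, adds a second friction force. Its strength $\xi$ obeys a feedback law modelled on the Nos\'e--Hoover thermostat~\cite{Hoover,Nose} at zero temperature. The main theorem on this dynamics, \cite[Theorem~3.4]{KLS}, asserts exponential convergence under a condition on $f$ weaker than strong convexity. A companion result, \cite[Proposition~5.2]{KLS}, treats a splitting discretization.

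The difficulty is a familiar one. The energy $E$ of the system is the sum of the potential part $f(x)-f(x^*)$ and of a kinetic part, quadratic in $(p,\xi)$, but only the latter appears in the dissipation. The usual remedy, found for instance in the work of Mattingly, Stuart and Higham on Langevin dynamics~\cite{MSH}, is to modify the energy. The function used in~\cite{KLS} is
\begin{equation}\label{eq:W}
\mathcal W_\varepsilon = E+\varepsilon\,(x-x^*)\cdot p+\varepsilon\|x-x^*\|^2 .
\end{equation}
One bounds $\mathcal W_\varepsilon$ from above and from below, estimates its derivative with the help of a second parameter, adjusts both parameters to a priori bounds on the trajectory, and applies Gronwall's inequality. The resulting rate depends on the initial condition, a limitation pointed out in~\cite{KLS}. The discrete case is considerably longer. Five terms are expanded in the stepsize, and a bootstrap is needed because the a priori bounds come from the very Lyapunov function whose parameters depend on them. The recent analysis of a coordinatewise variant by Karoni, Rajpal, Leimkuhler and Stoltz~\cite{KRLS} follows the same route, and Rajpal and Leimkuhler~\cite{RL} also use a Lyapunov argument for a low-rank variant. We are not aware of a different proof for FAD.

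In this article we leave the energy unchanged, and ask only that it decay over a time window. The proof consists of three observations:
\begin{enumerate}[1.]
\item the energy identity bounds the time integral of the kinetic part by a multiple of the energy at the start of the window;
\item the virial identity, that is, the formula for the derivative of $(x-x^*)\cdot p$, extends this bound to the potential part;
\item since the energy is nonincreasing, it must then be halved over any long enough window.
\end{enumerate}
The quantity $(x-x^*)\cdot p$ is the cross term of~\eqref{eq:W}, but here it only contributes boundary values. It therefore need not be small compared to the energy, and this is why the tuning of parameters disappears.

The technique is not new. It is the multiplier method for damped wave equations, associated with Haraux, Komornik and Zuazua among others (see~\cite{Komornik,Zuazua}). In optimization, Wang et al.~\cite{Wang} recently integrated the virial identity over time windows to analyze undamped Hamiltonian flows with averaging and restarts. The energy identity for FAD, which we rederive, is from~\cite{KLS}, and our discrete energy adapts a classical one for the heavy ball method~\cite{DKP,ZK}. Our contribution is to show that these tools replace both Lyapunov constructions of~\cite{KLS}, with stronger conclusions.

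Section~\ref{sec:FAD} recalls the dynamics and the assumptions, and Section~\ref{sec:continuous} proves the main theorem. The splitting scheme is described in Section~\ref{sec:scheme} and analyzed in Section~\ref{sec:discrete}.

\section{The FAD dynamics}\label{sec:FAD}

Given parameters $\alpha,\gamma,\mu>0$ and a function $A:\R^d\to\R^{d\times d}$ which is bounded on compact sets, the equations of FAD are
\begin{equation}\label{eq:FAD}
\begin{aligned}
\dot x &= p,\\
\dot p &= -\nabla f(x)-\xi A(x)p-\gamma p,\\
\dot \xi &= \mu^{-1}p^TA(x)p-\alpha\xi .
\end{aligned}
\end{equation}
In~\cite{KLS} the matrices $A(x)$ are symmetric positive semidefinite and $\xi(0)\geq0$. We need these two restrictions only for the numerical scheme. As in~\cite{KLS}, the system is understood to be locally solvable from every initial state, which is automatic when $A$ is continuous. By a solution we mean a maximal, locally absolutely continuous one. Uniqueness plays no role.

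We assume that $f$ is $C^1$, has a global minimizer $x^*$, and satisfies the hypothesis of \cite[Theorem~3.4]{KLS}: for some $a,b>0$,
\begin{equation}\label{eq:H}
\forall x\in\R^d,\qquad a\left[f(x)-f(x^*)\right]+b\|x-x^*\|^2\leq (x-x^*)\cdot\nabla f(x).
\end{equation}
(We have dropped the term $\nabla f(x^*)$, which vanishes.) The energy and its kinetic part are
\[
E=f(x)-f(x^*)+K,\qquad K=\frac12\|p\|^2+\frac\mu2\xi^2 .
\]
We set $\nu=\min\{\alpha,\gamma\}$. In all proofs we translate $x$ and $f$ so that $x^*=0$ and $f(x^*)=0$.

\section{Dynamical systems analysis}\label{sec:continuous}

We first collect what follows from the energy alone, and then add the virial identity to obtain exponential convergence.

\subsection{Elementary properties of the energy}

\begin{lemma}\label{lem:energy}
Under the assumptions of Section~\ref{sec:FAD}, the sublevel sets of $E$ are compact, and
\begin{equation}\label{eq:xp}
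|(x-x^*)\cdot p|\leq E/\sqrt b .
\end{equation}
Every solution of~\eqref{eq:FAD} is bounded and defined for all $t\geq0$. Along it, $E$ is nonincreasing and
\begin{equation}\label{eq:K}
\int_t^\infty K(s)\,\rmd s\leq E(t)/\nu .
\end{equation}
\end{lemma}

\begin{proof}
Since $f\geq0$, condition~\eqref{eq:H} gives $f(x)=\int_0^1x\cdot\nabla f(sx)\,\rmd s\geq b\|x\|^2/2$. Hence $2E\geq b\|x\|^2+\|p\|^2+\mu\xi^2$, which implies the first two claims. Along a solution, the terms $\xi\,p^TA(x)p$ cancel and
\[
\dot E=-\gamma\|p\|^2-\alpha\mu\xi^2\leq-\nu K .
\]
The solution thus stays in a compact set, on which the vector field is bounded, so it is global. Integration gives~\eqref{eq:K}.
\end{proof}

\subsection{Exponential convergence}

\begin{theorem}\label{thm:main}
Let $\alpha,\gamma,\mu>0$, let $A$ be bounded on compact sets, and let $f\in C^1$ satisfy~\eqref{eq:H} at a global minimizer $x^*$. There is $\kappa>0$, depending only on $a,b,\alpha,\gamma$, such that every solution of~\eqref{eq:FAD} satisfies, for some $C\in\R_+$,
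\begin{equation}\label{eq:main}
\forall t\geq0,\qquad f(x(t))-f(x^*)+\|p(t)\|+|\xi(t)|\leq C\rme^{-\kappa t}.
\end{equation}
\end{theorem}

This contains \cite[Theorem~3.4]{KLS}, where $\kappa$ is allowed to depend on the initial condition, on $A$ and on $\mu$.

\begin{proof}
By Lemma~\ref{lem:energy}, the total friction $B=\gamma I+\xi A(x)$ is bounded along the solution, say $\|B\|\leq\Gamma$ in operator norm. Since $|x\cdot Bp|\leq b\|x\|^2+\Gamma^2\|p\|^2/(4b)$, condition~\eqref{eq:H} gives
\begin{equation}\label{eq:force}
x\cdot\left(\nabla f(x)+Bp\right)\geq af(x)-\frac{\Gamma^2}{4b}\|p\|^2 .
\end{equation}
Therefore, with $c=2+a+\Gamma^2/(2b)$,
\[
\frac{\rmd}{\rmd t}(x\cdot p)=\|p\|^2-x\cdot\left(\nabla f(x)+Bp\right)\leq cK-aE .
\]
We integrate over $[t,t+T]$ and use~\eqref{eq:xp}, \eqref{eq:K} and the monotonicity of $E$:
\[
aT\,E(t+T)\leq a\int_t^{t+T}E(s)\,\rmd s\leq\left(\frac c\nu+\frac2{\sqrt b}\right)E(t).
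\]
Thus $E(t+T)\leq E(t)/2$ for all $t\geq0$ when
\begin{equation}\label{eq:T}
T=T_\Gamma:=\frac2a\left(\frac c\nu+\frac2{\sqrt b}\right),
\end{equation}
and so $E(t)\leq2^{1-t/T_\Gamma}E(0)$. The left hand side of~\eqref{eq:main} is at most $E+\sqrt{2E}+\sqrt{2E/\mu}$, which proves~\eqref{eq:main} with $\kappa=\ln2/(2T_\Gamma)$.

In particular $\xi A(x)\to0$, so that $\|B\|\leq2\gamma$ after some time. Starting the argument from that time and enlarging $C$, we obtain the rate $\kappa=\ln2/(2T_{2\gamma})$, which depends only on $a,b,\alpha,\gamma$.
\end{proof}

The law for $\xi$ was used to halve the energy only through the inequality $\dot E\leq-\nu K$. The same proof therefore gives the two continuous time convergence theorems of~\cite{KRLS}. For coordinatewise friction, where $\xi\in\R^d$, take $B=\gamma I+\mathrm{diag}(\xi)$ and $K=(\|p\|^2+\mu\|\xi\|^2)/2$. For cubic damping of strength $\lambda>0$, take $B=\gamma I+\lambda\,\mathrm{diag}(p_i^2)$ and $K=\|p\|^2/2$.

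The assumption $\gamma>0$ cannot be removed. For $\gamma=0$ the energy is still nonincreasing, so $\mathcal A=\sup_{t\geq 0}\|A(x(t))\|$ is finite. The function $H=f(x)-f(x^*)+\|p\|^2/2$ satisfies $\dot H=-\xi\,p^TA(x)p\geq-2\mathcal A|\xi|H$, whence
\[
H(t)\geq H(0)\exp\left(-2\mathcal A\int_0^t|\xi(s)|\,\rmd s\right).
\]
This contradicts~\eqref{eq:main} unless $H(0)=0$. We refer to~\cite{RL} for algebraic rates in the absence of linear friction.

\section{Numerical method}\label{sec:scheme}

We now suppose that $A(x)$ is symmetric positive semidefinite for all $x$ and that $\xi_0\geq0$. The scheme analyzed in \cite[Section~5]{KLS}, called C'D'BA there, has a stepsize $\Dt>0$. It first transfers kinetic energy from $p$ to $\xi$, leaving $K$ unchanged:
\begin{equation}\label{eq:exchange}
q_n=\rme^{-\Dt\,\xi_nA(x_n)}p_n,\qquad \|q_n\|^2+\mu\eta_n^2=\|p_n\|^2+\mu\xi_n^2,\qquad \eta_n\geq0 .
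\end{equation}
This defines $\eta_n$ because $\|q_n\|\leq\|p_n\|$. With $\theta=\rme^{-\gamma\Dt}$, the step is completed by
\begin{equation}\label{eq:step}
\xi_{n+1}=\rme^{-\alpha\Dt}\eta_n,\qquad p_{n+1}=\theta q_n-\Dt\,\nabla f(x_n),\qquad x_{n+1}=x_n+\Dt\,p_{n+1}.
\end{equation}
The momentum update has the same form as the differential equation:
\begin{equation}\label{eq:Bn}
\frac{p_{n+1}-p_n}{\Dt}=-\nabla f(x_n)-B_np_n,\qquad B_n=\frac{I-\rme^{-\Dt(\gamma I+\xi_nA(x_n))}}{\Dt}.
\end{equation}
Moreover $\|B_n\|\leq\gamma+\xi_n\|A(x_n)\|$, since $0\leq1-\rme^{-u}\leq u$ for $u\geq0$.

\section{Convergence analysis of the scheme}\label{sec:discrete}

In addition to the assumptions of Sections~\ref{sec:FAD} and~\ref{sec:scheme}, let $\nabla f$ be $M$-Lipschitz. We consider the stepsizes for which
\begin{equation}\label{eq:stepsize}
M\Dt^2\leq1-\rme^{-\gamma\Dt}.
\end{equation}
The function $u\mapsto1-\rme^{-\gamma u}-Mu^2$ is concave, vanishes at $0$ with positive slope, and tends to $-\infty$. These stepsizes therefore form an interval $(0,\Dt^\star]$, where $\Dt^\star>0$ depends only on $\gamma$ and $M$. We define
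\[
E_n=f(x_n)-f(x^*)+\theta K_n,\qquad K_n=\frac12\|p_n\|^2+\frac\mu2\xi_n^2 .
\]
The main point is that $E_n$ is nonincreasing however large the adaptive friction may be. The iterates are thus known to be bounded before any rate is sought.

\begin{lemma}\label{lem:discrete}
If $\Dt\in(0,\Dt^\star]$, then $E_{n+1}\leq E_n-\nu\theta^2\Dt\,K_n$ for all $n\geq0$.
\end{lemma}

\begin{proof}
The Lipschitz bound on $\nabla f$ and~\eqref{eq:step} give
\begin{align*}
f(x_{n+1})-f(x_n)&\leq(\theta q_n-p_{n+1})\cdot p_{n+1}+\frac{M\Dt^2}2\|p_{n+1}\|^2\\
&\leq\frac{\theta^2}2\|q_n\|^2-\frac{1-M\Dt^2}2\|p_{n+1}\|^2 .
\end{align*}
Since $1-M\Dt^2\geq\theta$ by~\eqref{eq:stepsize}, we deduce from~\eqref{eq:exchange} that
\[
E_{n+1}\leq f(x_n)+\frac\theta2\left(\rme^{-\gamma\Dt}\|q_n\|^2+\rme^{-2\alpha\Dt}\mu\eta_n^2\right)\leq f(x_n)+\theta\rme^{-\nu\Dt}K_n .
\]
It remains to note that $1-\rme^{-\nu\Dt}\geq\nu\Dt\,\rme^{-\nu\Dt}\geq\nu\theta\Dt$.
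\end{proof}

\begin{proposition}\label{prop:discrete}
Under the assumptions of this section, there is $\kappa>0$, depending only on $a,b,\alpha,\gamma,M$, with the following property. For each $L\geq0$ there is $C\in\R_+$ such that, whenever $\|x_0\|+\|p_0\|+\xi_0\leq L$,
\[
\forall\Dt\in(0,\Dt^\star],\quad\forall n\geq0,\qquad f(x_n)-f(x^*)+\|p_n\|^2+\xi_n^2\leq C\rme^{-\kappa n\Dt}.
\]
\end{proposition}

A function $f\in C^2$ with $0<m\leq\nabla^2f\leq M$ satisfies the assumptions with $a=1$ and $b=m/2$. We therefore recover \cite[Proposition~5.2]{KLS}, with $\Dt^\star$ and $\kappa$ now independent of $L$.

\begin{proof}
By Lemma~\ref{lem:discrete}, $f(x_n)+K_n\leq E_n/\theta\leq\rme^{\gamma\Dt^\star}(f(x_0)+K_0)$. The iterates thus lie in a compact set which depends on $L$ but not on $\Dt$, and $\|B_n\|\leq\Gamma$ for a constant $\Gamma$ with the same property. Let $c$ and $T_\Gamma$ be as in the proof of Theorem~\ref{thm:main}. By~\eqref{eq:step}, \eqref{eq:Bn} and~\eqref{eq:force},
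\begin{align*}
\frac{x_{k+1}\cdot p_{k+1}-x_k\cdot p_k}{\Dt}&=\|p_{k+1}\|^2-x_k\cdot\left(\nabla f(x_k)+B_kp_k\right)\\
&\leq2K_{k+1}+(c-2)K_k-aE_k .
\end{align*}
We sum over $n\leq k<n+N$. Since $\Dt\sum_{k\geq n}K_k\leq E_n/(\nu\theta^2)$ by Lemma~\ref{lem:discrete}, and $|x_k\cdot p_k|\leq E_k/(\theta\sqrt b)$ by~\eqref{eq:xp}, we find
\[
aN\Dt\,E_{n+N}\leq\left(\frac c{\nu\theta^2}+\frac2{\theta\sqrt b}\right)E_n\leq\frac{aT_\Gamma}{2\theta^2}E_n .
\]
Hence $E_{n+N}\leq E_n/2$ for $N=\lceil T_\Gamma/(\theta^2\Dt)\rceil$. As $N\Dt\leq S_\Gamma:=\rme^{2\gamma\Dt^\star}T_\Gamma+\Dt^\star$, this gives
\[
E_n\leq2^{1-n\Dt/S_\Gamma}E_0,
\]
and the claimed estimate follows with the rate $\ln2/S_\Gamma$.

In particular, there is a time $t_0$, depending on $L$ but not on $\Dt$, such that $\xi_n\|A(x_n)\|\leq\gamma$ when $n\Dt\geq t_0$. We start the argument again from the index $n_0=\lceil t_0/\Dt\rceil$, with $\Gamma=2\gamma$. Since $n_0\Dt\leq t_0+\Dt^\star$, the estimate holds with $\kappa=\ln2/S_{2\gamma}$ and a larger $C$, still independent of $\Dt$.
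\end{proof}

\section{Conclusions}

The exponential convergence of friction-adaptive descent follows from the energy identity and one integration of the virial identity, and the same two steps apply to its splitting discretization. Besides shortening the proofs of~\cite{KLS}, this approach yields rates and a stepsize threshold which do not depend on the initial condition.

We have not tried to optimize the rates. Like the estimates of~\cite{KLS}, ours show that adaptive friction preserves the exponential convergence produced by linear friction. They do not explain the gains over the heavy ball method observed in the experiments of that work.

\end{document}
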